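# The Price of Quasi-Uniformity in Geometric Multi-Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-uniform sampling thins out a family of objects so that deep points stay covered and no object is kept with large probability. For disks it matches the unweighted methods up to a constant factor. We show that it falls behind them in the next term. Suppose every point of depth $d\ge L$ must keep $kd/L$ of its disks, where $k$ is large and $L$ is large in terms of $k$. The best worst-case bound on the probability of each disk is $(k+\Theta(\sqrt k))/L$, while the best bound on the fraction of disks kept is $(k+\Theta(k^{1/4}))/L$. For multi-cover by disks, with repetitions allowed and demands at least $k$, the integrality gap is $1+\Theta(k^{-1/2})$ with weights and $1+\Theta(k^{-3/4})$ without. For axis-parallel rectangles with side lengths in $[1,2]$, the separation is computational. The weighted problem is NP-hard to approximate within $1+c/\sqrt k$, which is tight up to the constant $c$, while the unweighted problem has a $1+O(\log^5 k/k)$ approximation.

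**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Multi-cover, quasi-uniform sampling, lower bounds, discrepancy

## 1. INTRODUCTION

In the geometric set multi-cover problem we are given weighted objects, such as disks or triangles, and points with integer demands. We seek a collection of objects of minimum weight that covers each point as many times as it demands. Throughout this paper an object may be chosen repeatedly, and each copy is paid for. We speak of *$k$-multi-cover* when all demands are at least $k$.

Rounding the natural linear program is essentially a sampling problem. The *depth* of a point is the number of objects containing it, and the point is *$L$-deep* if its depth is at least $L$. Call a subfamily a *$(k,L)$-sample* if every point of depth $d\ge L$ lies in at least $kd/L$ of its members. Without weights, we want a small sample. With weights, we want a random sample that is *quasi-uniform*, meaning that each individual object appears with small probability. In both cases the ideal rate is $k/L$.

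Varadarajan [21] introduced quasi-uniform sampling. His main step keeps $L$-deep points $k$-deep for $k=\log L$, and for disks it has rate $O(k)/L$. Iterating it loses a factor $2^{O(\log^* n)}$, and he asked whether the weighted guarantees could be brought down to the unweighted ones. Chan, Grant, Könemann and Sharpe [6] achieved this up to a constant factor. Bansal and Pruhs [4] extended their result to multi-cover, whose unweighted version had been treated by Chekuri, Clarkson and Har-Peled [7].

These results suggest that weights do not matter for such objects. For several classical problems it is indeed a theorem that weights do not change the approximation threshold [9]. We know of no previous result showing that they change either the integrality gap or the threshold for a natural class of objects of linear union complexity.

### 1.1 Our Contribution

We determine how close to $k/L$ each kind of sample can get for disks, and the two answers differ.

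**THEOREM 1.** *There are absolute constants $c,C>0$ such that the following hold for integers $1\le k\le L$.*

*(a) If $L\ge Ck\ln(2k)$, there is a family of unit disks such that any random subfamily that always covers every $L$-deep point $k$ times contains some disk with probability at least $(k+\sqrt k/4)/L$.*

*(b) Every finite family of disks has a random $(k,L)$-sample containing each disk with probability at most $(k+C\sqrt k)/L$.*

*(c) Every family of $n$ disks has a $(k,L)$-sample of size at most $(k+Ck^{1/4})\,n/L$.*

*(d) If $k\ge C$ and $L$ is large enough in terms of $k$, there is a family of $n=4L$ unit disks all of whose $(k,L)$-samples have size at least $(k+ck^{1/4})\,n/L$.*

Independent coin tosses make the depth of a point fluctuate by about $\sqrt k$. By (c), correlated choices do much better when only the size of the sample counts. By (a), they cannot do so quasi-uniformly.

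Part (a) uses a hypergraph that Pálvölgyi [20] devised to build indecomposable coverings, and that Pach and Pálvölgyi [19] realized with unit disks. It was remarked in [21] that the known indecomposable coverings give no lower bounds for fractional packing of covers. This one gives a tight second-order bound for fractional packing of $k$-fold covers. We weight its objects so that a cover behaves like an online strategy, which must buy an object before learning which of two demands it will serve. A random walk on the same tree appears in discrepancy lower bounds; see [14].

Part (b) builds on the ordering and forced additions of [21] and the repeated halving of [4, 6]. The union bounds in those papers lead to an excess of order $\sqrt{k\log k}$. We remove the logarithm by raising sampling probabilities gradually. Part (c) builds on relative approximations and size-sensitive discrepancy [10, 11, 12]. Those bounds are two-sided and grow with $n/L$. Ours is one-sided and independent of $n$.

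### 1.2 Consequences for Multi-Cover

The proof of Theorem 1 also gives the following.

**COROLLARY 2.** *As $k\to\infty$, the worst-case integrality gap of $k$-multi-cover by disks is $1+\Theta(k^{-1/2})$ with weights and $1+\Theta(k^{-3/4})$ without weights.*

For slightly different objects, no polynomial time algorithm can close the gap unless P = NP. A *near-square* is an axis-parallel rectangle with both side lengths in $[1,2]$.

**THEOREM 3.** *There is an absolute constant $c>0$ such that the following hold for every fixed $k\ge1$.*

*(a) Weighted $k$-multi-cover by near-squares is NP-hard to approximate within $1+c/\sqrt k$, even when all demands equal $k$. The same holds for fat triangles of nearly equal size.*

*(b) Weighted $k$-multi-cover by near-squares has a randomized polynomial time algorithm with expected ratio $1+O(1/\sqrt k)$.*

*(c) Unweighted $k$-multi-cover by near-squares has a deterministic polynomial time algorithm with ratio $1+O(\log^5(2k)/k)$.*

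**Organization of the Paper.** Section 2 reduces all the upper bounds to a halving step. Sections 3 and 4 prove the lower bound and the hardness result for the weighted case. Section 5 gives the matching sampler, Section 6 treats the unweighted case, and Section 7 lists open questions.

## 2. PRELIMINARIES

Let $V$ be the set of objects. A *range* is the set $e\subseteq V$ of objects containing some point, and its *trace* on $U\subseteq V$ is $e\cap U$. The distance between two sets is the size of their symmetric difference. A family is *$\rho$-separated* if all its pairwise distances exceed $\rho$. We write $x(A)=\sum_{v\in A}x_v$. The symbol $\log$ denotes the binary logarithm.

For $\varphi\ge3$ and $a\ge1$, the system is *$(\varphi,a)$-sparse* if, for all $U\subseteq V$ and $\ell\ge1$, there are at most $\varphi|U|\ell^a$ nonempty traces on $U$ of size at most $\ell$. This is a form of the shallow cell complexity of [6]. Implicit constants may depend on $a$.

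The Clarkson–Shor technique [8] derives sparsity from union complexity. Disks and axis-parallel squares are $(O(1),1)$-sparse [13]. So are near-squares, since each is a union of two squares. Families of $n$ fat triangles are $(O(\log^* n),1)$-sparse [3], and halfspaces in $\mathbb R^3$ are $(O(1),2)$-sparse. All these systems have bounded VC-dimension.

Section 6 uses two known results.

**LEMMA 4 (Shallow packing [10, 18]).** *Consider a $(\varphi,a)$-sparse system of bounded VC-dimension. A $\rho$-separated family of traces on $m$ objects, with sizes in $(\rho,\ell]$, has at most $C_1\varphi m\ell^a/\rho^{a+1}$ members. Here $C_1\ge1$ depends only on $a$ and the VC-dimension.*

**LEMMA 5 (Partial coloring [16]).** *Let $x\in[0,1]^m$. Let vectors $u_i\in\mathbb R^m$ and numbers $c_i\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le m/16$. Then some $x'\in[0,1]^m$ with at most $m/2$ fractional coordinates has $|\langle x'-x,u_i\rangle|\le c_i\|u_i\|_2$ for all $i$.*

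In [16] half of the coordinates come arbitrarily close to integers. The form above follows by compactness.

A *$\Delta$-halving* of $U$ is a set $S\subseteq U$ with $|S\cap e|\ge|U\cap e|/2-\Delta$ for every range $e$. A *$k$-rounding* of a vector $x\ge0$ is an integer vector $y\ge0$ with $y(e)\ge x(e)$ for every range that has $x(e)\ge k$. The next lemma is the usual bit-by-bit rounding [15].

**LEMMA 6.** *Let $\Delta$ be a positive function with $\Delta(2^jk)=O(2^{j/2}\Delta(k))$ for $j\ge0$. There is a $\lambda=\exp(O(\Delta(k)/k))$ with the following properties.*

*(i) Suppose that for all $\ell\ge k$, every $U$ has a random $\Delta(\ell)$-halving containing each element with probability at most $\frac12+\Delta(\ell)/\ell$. Then every $x\ge0$ has a random $k$-rounding $y\le\lceil\lambda x\rceil$ with $\mathbb E\,y\le\lambda x$.*

*(ii) Suppose that for all $\ell\ge k$, every $U$ has a $\Delta(\ell)$-halving of size at most $(\frac12+\Delta(\ell)/\ell)|U|$. Then every $x\ge0$ has a $k$-rounding $y\le\lceil\lambda x\rceil$ with $y(V)\le\lambda x(V)$.*

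*The rounding takes polynomial time if the halvings do.*

PROOF. Let $\varepsilon=\sum_{j\ge1}2\Delta(2^jk)/(2^jk)=O(\Delta(k)/k)$. Start with a vector between $(1+\varepsilon)x$ and $(1+2\varepsilon)x$ whose coordinates are multiples of $2^{-J}$, for some $J$. For $j=J,\dots,1$, let $U$ be the set of coordinates that are odd multiples of $2^{-j}$. Take a halving $S$ of $U$ with $\ell=2^jk$. Add $2^{-j}$ on $S$ and subtract it on $U\setminus S$. No coordinate passes an integer, and the final vector $y$ is integral.

Step $j$ lowers the sum over a range by at most $2^{1-j}\Delta(2^jk)$. The total loss is at most $\varepsilon k$, so $y$ is a $k$-rounding.

Coordinates in $U$ are at least $2^{-j}$. So in case (i), step $j$ multiplies the expectation of each coordinate by at most $1+2\Delta(\ell)/\ell$. In case (ii), it multiplies the sum of the coordinates by at most this factor. We may take $\lambda=(1+2\varepsilon)e^{\varepsilon}$. $\square$

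Applied to an optimal solution of the linear program, the lemma bounds the integrality gap of $k$-multi-cover by $\lambda$. Applied to $x\equiv k/L$, it gives a $(k,L)$-sample of rate $\lambda k/L$: if this rate is at most 1 then $y$ is a 0/1 vector, and otherwise we take all objects. When $\Delta(k)=O(k)$, we have $\lambda k=k+O(\Delta(k))$. For the upper bounds it thus suffices to construct halvings.

## 3. A LOWER BOUND FOR QUASI-UNIFORM SAMPLING

Let $D\ge2L$. The *nodes* are the binary words of length less than $D$, and node $v$ has weight $2^{-|v|}$. The total weight is $D$. For $z\in\{0,1\}^D$ and a letter $b\in\{0,1\}$, let

$$A_b(z)=\{v: vb\text{ is a prefix of }z\}.$$

Call this set *large* if it has at least $L$ elements. Let $\pi$ be the probability that a uniformly random $z$ has fewer than $L$ occurrences of some letter. Put

$$\gamma_j=2j\binom{2j}{j}4^{-j}=2j\prod_{i=1}^{j}\Big(1-\frac1{2i}\Big).$$

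The standard estimates for the central binomial coefficient give $\sqrt j\le\gamma_j\le j$.

**LEMMA 7.** *Let $0\le j\le L$. The least weight of a multiset of nodes that meets every large set at least $j$ times lies between $2j+\gamma_j-2j\pi$ and $2j+\gamma_j$.*

PROOF. For integers $r,s$, let $\Phi(r,s)$ be the expected number of fair coin tosses needed to see at least $r$ zeros and at least $s$ ones. Write $B_t$ for the number of zeros in $t$ tosses.

If $r+s\le0$, then $\Phi(r,s)=2\max(r,s,0)$. If $r+s=t>0$, then at least $t$ tosses are needed. After them the two outstanding demands sum to zero, so

$$\Phi(r,s)=t+2\,\mathbb E|B_t-r|.$$

In both cases $\Phi$ is convex in $r$ when $r+s$ is fixed. The formula for the mean deviation of the binomial distribution gives $\Phi(j,j)=2j+\gamma_j$.

We may always begin by tossing $t$ times. By convexity, for every integer $t\ge0$,

$$\Phi(r,s)\le t+\mathbb E\,\Phi(r-B_t,\,s-t+B_t)\le t+\frac{\Phi(r-t,s)+\Phi(r,s-t)}2.\tag{1}$$

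Let $y$ be the multiplicity vector of a feasible multiset. Walk from the empty word to a uniformly random $z$, starting with outstanding demands $(j,j)$. On leaving node $v$ by letter $b$, lower demand $b$ by $y_v$. The expected sum of $y$ along the walk is exactly the weight of $y$. Applying (1) at every step gives

$$\Phi(j,j)\le \operatorname{weight}(y)+\mathbb E\,\Phi\big(j-y(A_0(z)),\;j-y(A_1(z))\big).$$

If both sets are large, the last value of $\Phi$ is zero. At least one is always large, since $D\ge2L$, so that value never exceeds $2j$. This proves the lower bound.

For the upper bound, take each node that has fewer than $j$ zeros or fewer than $j$ ones. These nodes include the $j$ shortest words of every large set, and their weight is at most $\Phi(j,j)$. $\square$

### 3.1 Proof of Theorem 1(a)

The hypergraph $\mathcal H(K,K)$ of [20] has as vertices the words with fewer than $K$ zeros and fewer than $K$ ones. For each word $z$ obtained by appending a $K$-th letter $b$ to a vertex, it has the edge $\{v:vb\text{ is a prefix of }z\}$. By Lemma 3.1 of [19], its vertices can be represented by points and its edges by unit disks. Exchanging points with centers makes the vertices unit disks and the edges ranges.

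Take $K=D+1$ and keep only the words of length less than $D$. Each $A_b(z)$ is the trace of the edge obtained by extending $z$ with copies of $b$. We therefore have unit disks, one for each node, for which every $A_b(z)$ is a range.

Set $m=\lfloor L/(10\sqrt k)\rfloor$ and $D=2L+2m$. Hoeffding's inequality gives $\pi\le2e^{-2m^2/D}=2e^{-\Omega(L/k)}$. Hence $2k\pi\le0.1$ if $C$ is large.

Suppose every disk is chosen with probability at most $q$. The expected weight of the subfamily is then at most $qD$, and Lemma 7 yields

$$qL\ge\frac{(2k+0.9\sqrt k)L}{D}\ge\frac{k+0.45\sqrt k}{1+0.1/\sqrt k}\ge k+\frac{\sqrt k}4.\qquad\square$$

If each large set has demand $k$, the fractional solution $x\equiv k/L$ has weight $kD/L$. Lemma 7 allows multisets, so the same calculation gives an integrality gap of at least $1+1/(4\sqrt k)$. This is the weighted lower bound in Corollary 2.

## 4. HARDNESS OF WEIGHTED MULTI-COVER

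The excess $\gamma_j$ in Lemma 7 grows like $\sqrt j$. It is thus relatively cheap to use a tree fully or not at all, and expensive to use it halfway. We exploit this to make a tree encode a Boolean choice. The geometry comes from the next lemma, whose embedding follows Chan and Grant [5].

**LEMMA 8.** *Suppose the points of an abstract covering instance are arranged in two sequences, and each object covers a possibly empty interval of each sequence. Then the instance can be realized in polynomial time by near-squares. It can also be realized by triangles arbitrarily close to a fixed right isosceles triangle.*

PROOF. Let both sequences have length less than $M$, and let $\delta$ be a small multiple of $1/M$. Put point $i$ of the first sequence at $(-i\delta,-(M-i)\delta)$, and point $i$ of the second at $(1+i\delta,1+(M-i)\delta)$. An object with intervals $[i_0,j_0]$ and $[i_1,j_1]$ becomes

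$$[-j_0\delta,\;1+j_1\delta]\times[-(M-i_0)\delta,\;1+(M-i_1)\delta].$$

An empty interval is written as $[1,0]$.

For triangles, start from $x\ge0$, $y\ge0$, $x+y\le3$. Put point $i$ of the first sequence at $(1+i\delta,-i^2\delta^2)$. Replace $y\ge0$ by $y\ge i_0j_0\delta^2-(i_0+j_0)\delta(x-1)$. Point $i$ satisfies this exactly when $(i-i_0)(i-j_0)\le0$. For an empty interval, keep $y\ge0$. Treat the second sequence in the same way with $x$ and $y$ exchanged. $\square$

The words $z$ with $v\in A_b(z)$ are consecutive in lexicographic order. So the lemma applies to the tree of Section 3, and Theorem 1(a) holds for near-squares and fat triangles too.

### 4.1 Proof of Theorem 3(a)

Vertex cover in cubic graphs is NP-hard to approximate within some constant greater than 1 [2]. Given a cubic graph $G_0$, subdivide each edge twice to obtain a graph $G$ with $N$ vertices. Write $\tau$ for the vertex cover number. Then $\tau(G_0)\ge N/8$. By the standard exchange argument, a cover of $G$ of size $\tau(G)+t$ yields a cover of $G_0$ of size at most $\tau(G_0)+t$. So for a small absolute constant $c$, it is NP-hard to find a cover of $G$ of size at most $\tau(G)+20cN$.

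Let $F_0$ consist of two of the three edges at each original vertex, and let $F_1$ consist of the other edges of $G$. Each of $F_0$ and $F_1$ partitions the vertices of $G$ into paths, some of them trivial.

**The instance.** For every vertex $u$, create a copy of the weighted tree with $L=k$ and $D=C'k$. For $C'\ge4$ we have $\pi\le2e^{-D/8}$, so a large constant $C'$ ensures $2k\pi\le c$. Create also a *hub* $h_u$ of weight $2+\beta$, where $\beta=5\gamma_k/(4k)$. There are two kinds of points, all with demand $k$:

- for each large set $A$ in the tree of $u$, a point with range $A\cup\{h_u\}$;
- for each edge $uv$, a point with range $\{h_u,h_v\}$.

To form sequence $b$, traverse the paths of $F_b$. At each vertex, list the points of its large sets $A_b(z)$ in lexicographic order. At each edge, list the point of that edge. Every object covers an interval of each sequence, so Lemma 8 applies.

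**From vertex covers to solutions.** For each vertex of a minimum cover, take $k$ copies of its hub. For every other vertex, use the solution of Lemma 7 with $j=k$. This shows that

$$\mathrm{OPT}\le N(2k+\gamma_k)+\tau(G)\gamma_k/4\le4kN.$$

**From solutions to vertex covers.** Consider a solution of weight $W$. We may assume it uses no hub more than $k$ times. If it uses $h_u$ exactly $k-j$ times, then by Lemma 7 the hub and tree of $u$ together cost at least

$$2k+\beta(k-j)+\gamma_j-c.\tag{2}$$

The ratio $\gamma_j/j$ decreases with $j$, and $\beta\ge\gamma_k/k$. So (2) is always at least $2k+\gamma_k-c$. For $1\le j\le k/2$ we have

$$\frac{\gamma_j/j}{\gamma_k/k}\ge\prod_{i=j+1}^{2j}\Big(1+\frac1{2i-1}\Big)\ge\frac54.$$

Hence $\gamma_j\ge\beta j$ for $0\le j\le k/2$, and in this case (2) is at least $2k+\frac54\gamma_k-c$.

The vertices with $j\le k/2$ form a vertex cover $Q$, because of the edge points. Summing (2) gives

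$$W\ge N(2k+\gamma_k-c)+|Q|\gamma_k/4.$$

If $W\le(1+c/\sqrt k)\,\mathrm{OPT}$, it follows that

$$|Q|-\tau(G)\le\frac4{\gamma_k}\big(4c\sqrt k+c\big)N\le20cN.\qquad\square$$

## 5. A MATCHING QUASI-UNIFORM SAMPLER

Throughout this section the system is $(\varphi,a)$-sparse and $h=\ln\varphi$.

**THEOREM 9.** *For every $\ell\ge1$, every $U$ has a random $O(\sqrt{h\ell})$-halving that contains each element with probability at most $\frac12+8\sqrt{h/\ell}$. Given the ranges, it can be sampled in polynomial time.*

With Lemma 6(i), this proves Theorems 1(b) and 3(b) and the weighted upper bound in Corollary 2. In general it gives the rate $(k+O(\sqrt{k\ln\varphi}))/L$ for $k\ge\ln\varphi$.

We first find an element whose ranges are simple at every scale. Put $\rho_i=\ell/4^i$ and $M_i=\lceil2^{i+1}\varphi\rceil^B$, where the integer $B$ is large in terms of $a$.

**LEMMA 10.** *Every nonempty $U$ has an element $v$ with the following property for all $i\ge0$. Among the sets $(e\cap U)\setminus\{v\}$ of size at most $2^i\ell$, where $e$ is a range containing $v$, every $\rho_i$-separated family has fewer than $M_i$ members.*

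PROOF. Fix $i$, and suppose that $b$ elements violate the property for this $i$. Choose $A\subseteq U$ by keeping elements independently with probability $q=\min(1,3\ln M_i/\rho_i)$. Let $s=16\cdot8^i\ln M_i$. We count pairs $(v,f)$ in which $f$ is a trace on $A$ of size at most $s$ and $v\in f$. By sparsity, their expected number is at most $\varphi q|U|s^{a+1}$.

Take a violating $v$ and $M_i$ ranges that witness the violation, and condition on $v\in A$. Their traces on $A$ are distinct if $q=1$. Otherwise they fail to be distinct with probability at most $M_i^2e^{-q\rho_i}\le1/4$. Each trace has expected size at most $1+q2^i\ell\le s/4$, so its size exceeds $s$ with probability at most $1/4$. The expected number of pairs is therefore at least $bqM_i/2$.

It follows that $b\le2\varphi s^{a+1}|U|/M_i$. With $z=\lceil2^{i+1}\varphi\rceil$ we have $s\le16Bz^4$ and $M_i=z^B$. So $b\le|U|/2^{i+2}$ when $B$ is large. Summing over $i$, at most half of the elements violate the property. $\square$

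### 5.1 Proof of Theorem 9

Let $\sigma=\sqrt{h\ell}$, and let $\delta$ be $\sqrt{h/\ell}$ rounded up to a power of two. If $\delta\ge1/2$, take all of $U$. Otherwise put $\delta_j=2^j\delta$, and define $J$ by $\delta_J=1/2$. Note that $J=O(\sigma)$.

Give each $u\in U$ an independent uniform number $r_u\in[0,1]$, and let

$$R_j=\{u:r_u\le\tfrac12+\delta_j\},\qquad \operatorname{def}_j(f)=|f|/2-|f\cap R_j|.$$

We call $\operatorname{def}_j(f)$ the *deficiency* of $f$ with respect to $R_j$.

**The ordering.** Put the element given by Lemma 10 last, and order the rest of $U$ recursively. For a range $e$ containing $v$, the *history* of $e$ at $v$ is the set of elements of $e\cap U$ that precede $v$. Let $\mathcal G_i(v)$ consist of all final segments of those histories at $v$ that have size at most $2^i\ell$. These families grow with $i$.

By Lemma 10, a maximal $\rho_i$-separated family of these histories has fewer than $M_i$ members. From each member, keep the final segments whose size is a multiple of $\lceil\rho_i\rceil$. There are at most $8^i+1$ of them per member. We obtain a family $\mathcal N_i$ of size $\exp(O(h(i+1)))$ such that every set in $\mathcal G_i(v)$ is within distance $2\rho_i$ of a set in $\mathcal N_i$.

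**A deviation bound.** There is a constant $C_2$ with the following property. For each $v$, each $j<J$ and each $i\ge j$, with probability at least $1-4^{-i}$, all $f\in\mathcal G_i(v)$ satisfy

$$\operatorname{def}_j(f)\le C_2(i+1)2^{-j}\sigma-\delta_j|f|/2.\tag{3}$$

To prove this, let $X(f)=\operatorname{def}_j(f)+\delta_j|f|$, a sum of independent centered variables. By Hoeffding's inequality, $X(f)-X(g)>t\sqrt{|f\triangle g|}$ has probability at most $e^{-2t^2}$. Let $t_n$ be a large constant times $\sqrt{h(n+1)}$. Apply the inequality with $t_i$ to the pairs in $\mathcal N_i\times\{\emptyset\}$, and with $t_n$ to the pairs in $\mathcal N_{n+1}\times\mathcal N_n$ for all $n\ge i$. The total failure probability is at most $4^{-i}$.

Suppose there is no failure. Given $f\in\mathcal G_i(v)$, choose $f_n\in\mathcal N_n$ within distance $2\rho_n$ of $f$ for each $n\ge i$. Then $f_n=f$ for large $n$, and so

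$$X(f)\le t_i\sqrt{|f_i|}+\sum_{n\ge i}t_n\sqrt{4\rho_n}\le t_i\sqrt{|f|}+O\big((i+1)2^{-i}\sigma\big).$$

Finally, $t_i\sqrt{|f|}\le\delta_j|f|/2+t_i^2/(2\delta_j)$, and the last term is $O((i+1)2^{-j}\sigma)$. This proves (3).

**The sample.** Let $C_3=\sup_{i\ge1}\,(C_2(i+1)-2^{i-2})$. For $j<J$, say that $v$ *passes test $j$* if both of the following hold:

1. Every $f\in\mathcal G_j(v)$ has $\operatorname{def}_j(f)\le C_2(j+1)2^{-j}\sigma$.
2. Every history $f$ at $v$ of size greater than $2^j\ell$ has $\operatorname{def}_0(f)\le C_3\sigma$.

The first condition follows from (3) with $i=j$. For histories with size in $(2^{i-1}\ell,2^i\ell]$, the second follows from (3) applied to $R_0$ and $\mathcal G_i(v)$. So test $j$ fails with probability at most $\sum_{i\ge j}4^{-i}=\frac43\,4^{-j}$.

The *level* $j(v)$ is the least $j$ for which $v$ passes, or $J$ if it passes no test. We output

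$$S=\{v:v\in R_{j(v)}\}.$$

The tests for $v$ do not depend on $r_v$. Therefore

$$\Pr[v\in S]\le\frac12+\delta+\sum_{j<J}\frac43\,4^{-j}(\delta_{j+1}-\delta_j)\le\frac12+4\delta.$$

**The halving property.** Fix a trace $e$ on $U$. We cut it into consecutive pieces and bound the deficiency of each with respect to $S$.

Call $v\in e$ *long* if $j(v)<J$ and the history of $e$ at $v$ has size greater than $2^{j(v)}\ell$. The first piece ends at the last long element, and is empty if there is none. Since $S\supseteq R_0$, condition 2 bounds its deficiency by $O(\sigma)$.

Let $j$ be the least level in what remains of $e$. If $j=J$, all remaining elements are in $S$ and we stop. Otherwise, end the next piece at the last element $v$ of level $j$. Since $v$ is not long, the piece with $v$ removed belongs to $\mathcal G_j(v)$. All its elements have level at least $j$, so those in $R_j$ are in $S$. By condition 1, the deficiency of the piece is at most $C_2(j+1)2^{-j}\sigma+\frac12$. We repeat this step, and $j$ increases each time.

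The total deficiency is $O(\sigma+J)=O(\sigma)$.

**Running time.** To find the ordering, compute maximal separated families greedily, and accept any $v$ for which all of them have fewer than $M_i$ members. They stop changing once $\rho_i<1$ and $2^i\ell\ge|U|$. Each test examines polynomially many sets. $\square$

## 6. THE UNWEIGHTED CASE

**THEOREM 11.** *For every $\ell\ge1$, every $U$ has a $\Delta(\ell)$-halving of size at most $(\frac12+\Delta(\ell)/\ell)|U|$, where*

*(i) $\Delta(\ell)=O\big((\varphi\ell^a)^{1/(2a+2)}\big)$ for $(\varphi,a)$-sparse systems of bounded VC-dimension;*

*(ii) $\Delta(\ell)=O(\log^5(2\ell))$ for near-squares, and in this case the halving can be found in deterministic polynomial time.*

With Lemma 6(ii), this proves Theorems 1(c) and 3(c) and the unweighted upper bound in Corollary 2.

Let $\Gamma\ge1$ be a nondecreasing function. We say that a system has *partial error* $\Gamma$ if the following holds for all $U$, $\ell\ge1$ and $x\in[0,1]^U$. There is an $x'\in[0,1]^U$ with at most $|U|/2$ fractional coordinates such that $x'(U)\le x(U)$ and

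$$x'(f)\ge x(f)-\Gamma(\ell)\,(1+|f|/\ell)\quad\text{for every trace }f\text{ on }U.$$

**LEMMA 12.** *Suppose the partial error is $\Gamma$, and put $\ell_i=(3/4)^i\ell$. Then every $U$ has a $\big(\sum_{i\ge0:\,\ell_i\ge1}\Gamma(\ell_i)\big)$-halving of size at most $(\frac12+4\Gamma(\ell)/\ell)|U|$.*

PROOF. Start with $x\equiv1/2$, and perform round $i=0,1,\dots$ as long as $\ell_i\ge1$. In round $i$, first raise each fractional coordinate by $\eta_i=\Gamma(\ell_i)/\ell_i$, stopping at 1. Let $U_i$ be the set of coordinates that are still fractional. Then apply the definition of partial error to $U_i$ and $\ell_i$.

A range $e$ gains at least $\eta_i|e\cap U_i|$ in the first step. It loses at most $\Gamma(\ell_i)+\eta_i|e\cap U_i|$ in the second. Its net loss in the round is at most $\Gamma(\ell_i)$.

At most $|U|/2^i$ coordinates are fractional when round $i$ begins. So the rounds increase $x(U)$ by at most $\sum_i\eta_i|U|/2^i\le3\Gamma(\ell)|U|/\ell$. At the end at most $|U|/\ell$ coordinates are fractional, and we raise them to 1. $\square$

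It remains to bound the partial error. Write $m=|U|$. If $m<32$, we round every coordinate down, so assume $m\ge32$. The least $s\ge0$ with $|f|\le2^s\ell$ satisfies $2^s\le1+2|f|/\ell$. It therefore suffices to obtain error $O(2^s\Gamma(\ell))$ on the traces of size at most $2^s\ell$, simultaneously for $0\le s\le\lceil\log m\rceil$.

### 6.1 Proof of Theorem 11(i)

We use chaining, as in [11, 17]. Let $r=(128C_1\varphi\ell^a)^{1/(a+1)}$. Let $\mathcal N_{s,i}$ be a maximal $2^{s-i}r$-separated family consisting of the empty set and traces of size at most $2^s\ell$. Here $i$ runs from 0 until $2^{s-i}r<1$, at which point the family contains all those traces. By Lemma 4, $\mathcal N_{s,i}$ has at most $2^{(a+1)i-s}m/128$ nonempty members.

Apply Lemma 5 to the following vectors:

- the all-ones vector and the indicators of the nonempty members of each $\mathcal N_{s,0}$, with threshold 0;
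- for $i\ge1$ and each nonempty $f\in\mathcal N_{s,i}$, the vector $\mathbf 1_f-\mathbf 1_g$, with threshold $4\sqrt{(a+2)i}$, where $g$ is a nearest member of $\mathcal N_{s,i-1}$.

The hypothesis of that lemma holds because

$$1+\frac m{128}\sum_{s,i\ge0}2^{(a+1)i-s}e^{-(a+2)i}\le1+\frac m{32}\le\frac m{16}.$$

The indicator of a trace of size at most $2^s\ell$ is a sum of these vectors, with at most one for each $i$. Its error is at most

$$\sum_{i\ge1}4\sqrt{(a+2)i}\,\sqrt{2^{s-i+1}r}=O(2^{s/2}\sqrt r).$$

So we may take $\Gamma(\ell)=O((\varphi\ell^a)^{1/(2a+2)})$, and the sum in Lemma 12 is geometric. $\square$

### 6.2 Proof of Theorem 11(ii)

Partition the plane into half-open unit grid cells. A near-square meets at most nine cells. Within each of them it agrees with a quadrant of one of four orientations. Group the objects by cell and orientation. The groups have total size at most $9m$.

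Each group has two linear orders such that the members containing a point of the cell form a *corner*, that is, the intersection of a prefix of one order with a prefix of the other. Every trace is a disjoint union of at most four corners.

Fix $s$, and let $t=\lfloor2^s\ell\rfloor$. Scan a group in its first order. Among the elements seen so far, maintain the $t$ that come earliest in the second order, or all of them if there are fewer. Every corner of size at most $t$ is contained in the maintained set at some moment, and each element enters this set at most once.

Cut the scan into phases of $t$ entries each. For each phase, form a *list* of all elements maintained during it. Lists have size at most $2t$, and their total size over all groups is at most $18m$. Every corner of size at most $t$ is a corner of some list.

Let $g_s=\lfloor\log(2t)\rfloor+1$. In each list, call the intersection of a dyadic block of the first order with a dyadic block of the second a *canonical set*. The canonical sets have total size at most $18mg_s^2$. Every trace of size at most $t$ is a disjoint union of at most $4g_s^2$ of them.

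Call a canonical set *heavy* if its size exceeds $300\cdot2^{s/2}g_s^2$. Over all $s$, there are at most $\frac{18}{300}m\sum_s2^{-s/2}\le m/4$ heavy sets. Let $x'$ be a vertex of the polytope of vectors in $[0,1]^U$ that have the same sum as $x$ on $U$ and on each heavy set. It has at most $m/4+1\le m/2$ fractional coordinates. Its error on a trace of size at most $2^s\ell$ is at most

$$1200\cdot2^{s/2}g_s^4=O(2^s\log^4(2\ell)).$$

So we may take $\Gamma(\ell)=O(\log^4(2\ell))$, and the sum in Lemma 12 has $O(\log(2\ell))$ terms. Each round needs only sorting and linear programming. $\square$

### 6.3 Proof of Theorem 1(d)

Alexander [1] (see also [17, Chapter 6]) proved that for any $M$ points in the unit square, there is a halfplane $H$ in which the number of points differs from $M\cdot\operatorname{area}(H\cap[0,1]^2)$ by $\Omega(M^{1/4})$. By perturbation, this also holds for multisets.

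For large $L$, choose a set $P$ of $L$ points in the square such that $|P\cap H|/L$ is within $1/k$ of this area for every $H$. Take a triangle containing the square in its interior, and let $Q_1,Q_2,Q_3$ consist of $L$ copies of its three vertices. Let $V=P\cup Q_1\cup Q_2\cup Q_3$.

Scale $V$ down and center a unit disk at each of its points. At a small enough scale, every subset of $V$ cut off by a halfplane is also cut off by a unit disk. It is then the range of that disk's center.

Let $y\ge0$ be an integer vector with $y(e)\ge\lfloor k|e|/L\rfloor$ for every range of size at least $L$. Put $g(A)=y(A)-k|A|/L$ and $E=g(V)\ge0$. Suppose a halfplane cuts off $A$, and both $A$ and $V\setminus A$ have size at least $L$. Then $g\ge-1$ on both sets, so $|g(A)|\le E+1$.

This applies to each $Q_i$, and to $V\cap H$ whenever the boundary of $H$ meets the square. Subtracting the contributions of the $Q_i$, we find that $|g(P\cap H)|\le4(E+1)$ for every halfplane $H$.

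In particular, $M=y(P)$ is within $4(E+1)$ of $k$. The multiset that $y$ defines on $P$ then has halfplane discrepancy at most $8(E+1)+1$. If $M<k/2$, then $E+1\ge k/8$. Otherwise Alexander's bound applies with $M\ge k/2$. For large $k$, both cases give $E=\Omega(k^{1/4})$, so

$$y(V)=4k+\Omega(k^{1/4})=\big(k+\Omega(k^{1/4})\big)\,n/L.\qquad\square$$

The demands $\lfloor k|e|/L\rfloor$ are at least $k$, and $x\equiv k/L$ meets them at cost $4k$. This proves the unweighted lower bound in Corollary 2.

## 7. CONCLUSIONS

For disks and near-squares, the excess of order $\sqrt k$ in quasi-uniform sampling is both necessary and sufficient, and it is caused by the weights. The separation concerns large demands and the term after the leading one. For $k=1$, the weighted and unweighted gaps are both constants, and our results do not compare them.

For halfspaces in $\mathbb R^3$, which include disks by lifting, the weighted excess is again $\Theta(\sqrt k)$. Our bounds place the unweighted excess between $k^{1/4}$ and $k^{1/3}$, and we do not know its order. Our weighted examples also have size exponential in $k$. It would be interesting to know the optimal quasi-uniform rate as a function of both $k$ and $n$.

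## 8. REFERENCES

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237:123–134, 2000.

[3] B. Aronov, M. de Berg, E. Ezra, and M. Sharir. Improved bounds for the union of locally fat objects in the plane. *SIAM J. Comput.*, 43:543–572, 2014.

[4] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. *J. Comput. Geom.*, 7:221–236, 2016.

[5] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.*, 47:112–124, 2014.

[6] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, pages 1576–1585, 2012.

[7] C. Chekuri, K. L. Clarkson, and S. Har-Peled. On the set multi-cover problem in geometric settings. In *Proceedings of the Symposium on Computational Geometry*, pages 341–350, 2009.

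[8] K. L. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[9] P. Crescenzi, R. Silvestri, and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Inform. and Comput.*, 167:10–26, 2001.

[10] K. Dutta, E. Ezra, and A. Ghosh. Two proofs for shallow packings. *Discrete Comput. Geom.*, 56:910–939, 2016.

[11] E. Ezra. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. *SIAM J. Comput.*, 45:84–101, 2016.

[12] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 45:462–496, 2011.

[13] K. Kedem, R. Livne, J. Pach, and M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.*, 1:59–71, 1986.

[14] L. Li and A. Nikolov. On the gap between hereditary discrepancy and the determinant lower bound. *SIAM J. Discrete Math.*, 38, 2024.

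[15] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7:151–160, 1986.

[16] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

[17] J. Matoušek. *Geometric Discrepancy.* Springer, 1999.

[18] N. H. Mustafa. A simple proof of the shallow packing lemma. *Discrete Comput. Geom.*, 55:739–743, 2016.

[19] J. Pach and D. Pálvölgyi. Unsplittable coverings in the plane. *Adv. Math.*, 302:433–457, 2016. arXiv:1310.6900.

[20] D. Pálvölgyi. Indecomposable coverings with concave polygons. *Discrete Comput. Geom.*, 44:577–588, 2010.

[21] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, pages 641–648, 2010.
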